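# A SHORT PROOF OF WEAK CONVERGENCE FOR THE APPROXIMATE INERTIAL PROXIMAL METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract:** Moudafi and Elisabeth proved that the inertial proximal method, applied to enlargements of a maximal monotone operator that has a zero, converges weakly. They assume step sizes $\lambda_k$ bounded away from zero, inertial parameters $0\le\alpha_k\le\alpha<1$, and the convergence of $\sum\lambda_k\varepsilon_k$ and $\sum\alpha_k|x_k-x_{k-1}|^2$. We give a short proof in which a linear change of variables removes the inertia, so that the usual second-order inequality and the lemma that handles it are not needed. The proof allows $\alpha_k^2$ in place of $\alpha_k$ in the last series. Its one estimate also shows that this series condition can be dropped when all $\alpha_k$ lie in $[0,1/3]$, the other hypotheses being kept.

**AMS Subject Classification:** 47H05, 65K05, 90C25

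**Key Words:** maximal monotone operators, enlargements, inertial proximal method, quasi-Fejér sequences, weak convergence

## 1. Introduction and Preliminaries

Let $T$ be a maximal monotone operator on a real Hilbert space $\mathcal H$, with scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. We are concerned with the problem

$$\text{find}\quad x\in S:=\{x\in\mathcal H:\ 0\in T(x)\}. \tag{1.1}$$

The proximal method [16] approaches (1.1) by applying a resolvent of $T$ to the current iterate. Its inertial version is due to Alvarez [1] for convex minimization and to Alvarez and Attouch [2] in general. There the resolvent is applied to the extrapolated point

$$y_k:=x_k+\alpha_k(x_k-x_{k-1}). \tag{1.2}$$

Inexact steps can be described with the enlargement of Burachik, Iusem and Svaiter [6], defined for $\varepsilon\ge0$ by

$$T^\varepsilon(x):=\{v\in\mathcal H:\ \langle u-v,\,y-x\rangle\ge-\varepsilon\ \text{ for all } y\in\mathcal H,\ u\in T(y)\}. \tag{1.3}$$

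Maximal monotonicity means that $T^0=T$. Starting from any $x_0,x_1\in\mathcal H$, Moudafi and Elisabeth [13] consider the scheme

$$w_k:=\frac{y_k-x_{k+1}}{\lambda_k}\in T^{\varepsilon_k}(x_{k+1}),\qquad k=1,2,\dots \tag{1.4}$$

Their main result, [13, Theorem 2.1], says that $\{x_k\}$ converges weakly to a point of $S$ if $S\neq\emptyset$, $\inf\lambda_k>0$, $0\le\alpha_k\le\alpha<1$, $\sum\lambda_k\varepsilon_k<+\infty$ and

$$\sum_{k=1}^{+\infty}\alpha_k|x_k-x_{k-1}|^2<+\infty. \tag{1.5}$$

Their proof follows [2] and has four stages. First, for $x\in S$ and $\varphi_k:=|x_k-x|^2$, one derives the second-order inequality

$$\varphi_{k+1}-\varphi_k+|x_{k+1}-y_k|^2\le\alpha_k(\varphi_k-\varphi_{k-1})+2\alpha_k|x_k-x_{k-1}|^2+2\lambda_k\varepsilon_k. \tag{1.6}$$

Second, one takes positive parts and solves the resulting recursion, to show that $\sum[\varphi_k-\varphi_{k-1}]_+$ is finite and hence that $\{\varphi_k\}$ converges. Third, one returns to (1.6) to obtain $x_{k+1}-y_k\to0$. Fourth, one applies Opial's argument [15]. The shortest treatments we know of this and related schemes keep the second-order inequality and its scalar lemma; see [3, Theorem 2.4], [11, Theorem 4] and, recently, [10, Theorem 4.3].

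We replace the first three stages by a single first-order estimate. The idea is to follow the point $z_k$ at which the iterates would come to rest if the operator were switched off at step $k$. Inertia does not move this point, so $z_{k+1}-z_k$ is simply a multiple of $w_k$.

The ingredients have been used before. The point $z_k=x_{k-1}+t_k(x_k-x_{k-1})$ goes back to Nesterov's method [14]. Ghadimi, Feyzmahdavian and Johansson [9] used it to write the heavy ball method for smooth convex minimization as a first-order recursion. The formula for $t_k$ with general $\alpha_k$ is that of Attouch and Cabot [4], [5], whose work [5] on monotone inclusions uses these numbers as weights for summing an inequality like (1.6). The expansion of squares behind (2.11) is the one used by Solodov and Svaiter [17] for their hybrid extragradient method, which has no inertia. Our contribution is to combine these devices so that (1.6) is never needed.

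Section 2 contains the proof, followed by a second use of the same estimate. Section 3 specializes the results to convex minimization. The strong convergence results and the perturbed method of [13] are not treated here.

## 2. The Main Results

### 2.1. A Weak Convergence Result

Since $\alpha_k^2\le\alpha_k$, condition (1.5) implies condition (2.7) below. The following statement therefore contains Theorem 2.1 of [13].

**Theorem 2.1.** *Let $T$ be maximal monotone with $S\ne\emptyset$, and let $\{x_k\}$ satisfy (1.2) and (1.4), where, for all $k\ge1$:*

1. *$\lambda_k\ge\lambda$ for some constant $\lambda>0$;*
2. *$0\le\alpha_k\le\alpha$ for some constant $\alpha<1$;*
3. *$\varepsilon_k\ge0$ and $\sum_{k=1}^{+\infty}\lambda_k\varepsilon_k<+\infty$.*

*If*

$$\sum_{k=1}^{+\infty}\alpha_k^2|x_k-x_{k-1}|^2<+\infty, \tag{2.7}$$

*then $\{x_k\}$ converges weakly to a point of $S$.*

*Proof.* Put $t_k:=1+\alpha_k+\alpha_k\alpha_{k+1}+\cdots$. Then $1\le t_k\le 1/(1-\alpha)$ and $t_k=1+\alpha_kt_{k+1}$, so we may define

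$$z_k:=x_{k-1}+t_k(x_k-x_{k-1})=x_k+t_{k+1}(y_k-x_k). \tag{2.8}$$

The second expression and (2.7) give

$$\sum_{k=1}^{+\infty}|z_k-x_k|^2<+\infty. \tag{2.9}$$

Subtracting the first expression for $z_{k+1}$ from the second expression for $z_k$ gives

$$z_k-z_{k+1}=t_{k+1}(y_k-x_{k+1})=t_{k+1}\lambda_kw_k. \tag{2.10}$$

Let $x\in S$. By (1.3) with $(y,u)=(x,0)$, we have $\langle w_k,x-x_{k+1}\rangle\le\varepsilon_k$. Expanding the squares around $x_{k+1}$, we get

$$
\begin{aligned}
|z_{k+1}-x|^2-|z_k-x|^2&=|z_{k+1}-x_{k+1}|^2-|z_k-x_{k+1}|^2+2\langle z_k-z_{k+1},\,x-x_{k+1}\rangle\\
&\le\delta_k-|z_k-x_{k+1}|^2,
\end{aligned}\tag{2.11}
$$

where $\delta_k:=|z_{k+1}-x_{k+1}|^2+2t_{k+1}\lambda_k\varepsilon_k$ is summable by (2.9) and condition 3. Thus the nonnegative sequence $|z_k-x|^2+\sum_{j\ge k}\delta_j$ decreases by at least $|z_k-x_{k+1}|^2$ at step $k$. Together with (2.9), this shows that

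$$z_k-x_k\to0,\qquad z_k-x_{k+1}\to0,\qquad \{|z_k-x|\}\ \text{converges for every } x\in S. \tag{2.12}$$

The conclusion is now Opial's argument. By (2.12), $\{x_k\}$ is bounded and $z_k-z_{k+1}\to0$. Since $\lambda_k\ge\lambda$ and $t_{k+1}\ge1$, (2.10) gives $w_k\to0$, and condition 3 gives $\varepsilon_k\to0$. If $\bar x$ is the weak limit of a subsequence of $\{x_{k+1}\}$, then passing to the limit in $\langle u-w_k,y-x_{k+1}\rangle\ge-\varepsilon_k$ gives $\langle u,y-\bar x\rangle\ge0$ whenever $u\in T(y)$. Hence $\bar x\in S$ by maximality. If $\hat x$ is another such limit, then

$$2\langle z_k,\bar x-\hat x\rangle=|z_k-\hat x|^2-|z_k-\bar x|^2+|\bar x|^2-|\hat x|^2$$

converges by (2.12). Its limits along the two subsequences agree, so $\langle\bar x,\bar x-\hat x\rangle=\langle\hat x,\bar x-\hat x\rangle$ and $\bar x=\hat x$. A bounded sequence with only one weak sequential cluster point converges weakly to it. □

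**Remark 2.1.** 1. The proof is complete as it stands. Beyond (1.3) and maximality, it uses only the convergence of bounded monotone real sequences and the weak sequential compactness of closed balls.

2. The bound $\alpha_k\le\alpha<1$ serves only to bound $\{t_k\}$. The theorem therefore holds for any nonnegative $\alpha_k$ with $\sup_kt_k<+\infty$, even if some $\alpha_k$ exceed $1$.

### 2.2. Convergence Without the Summability Condition

This subsection is not needed for Theorem 2.1. For the exact method, Alvarez and Attouch [2, Proposition 2.1] showed that (1.5) holds automatically if $\{\alpha_k\}$ is nondecreasing and $\sup\alpha_k<1/3$. See [7], [8], [11] for related conditions. Estimate (2.11) gives convergence without monotonicity of $\{\alpha_k\}$, and it includes the value $1/3$.

**Theorem 2.2.** *Let $T$ be maximal monotone with $S\neq\emptyset$, and let $\{x_k\}$ satisfy (1.2) and (1.4). Assume conditions 1 and 3 of Theorem 2.1, and $0\le\alpha_k\le1/3$ for all $k$. Then $\{x_k\}$ converges weakly to a point of $S$.*

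*Proof.* Relations (2.8), (2.10) and (2.11) do not depend on (2.7), and the last paragraph of the preceding proof uses (2.7) only through (2.12). So it suffices to prove (2.12).

Set $d_k:=x_k-x_{k-1}$ and $\sigma_k:=2(t_k-1)$. Since $1\le t_k\le3/2$, we have $\sigma_k\in[0,1]$. Moreover $z_k-x_k=\frac12\sigma_kd_k$, so

$$|z_k-x_{k+1}|^2=\left|\tfrac12\sigma_kd_k-d_{k+1}\right|^2=\tfrac12|d_{k+1}-\sigma_kd_k|^2+\tfrac12|d_{k+1}|^2-|z_k-x_k|^2 .$$

For $x\in S$ and $E_k:=|z_k-x|^2+|z_k-x_k|^2$, inequality (2.11) becomes

$$E_{k+1}+\tfrac12|d_{k+1}-\sigma_kd_k|^2+\tfrac12(1-\sigma_{k+1}^2)|d_{k+1}|^2\le E_k+3\lambda_k\varepsilon_k. \tag{2.13}$$

As before, $\{E_k\}$ converges and the other two terms on the left tend to zero. In particular, $\{x_k\}$ is bounded. Since $(1-\sigma_k)^2\le1-\sigma_k^2$, we also have

$$d_{k+1}-d_k=(d_{k+1}-\sigma_kd_k)-(1-\sigma_k)d_k\to0 .$$

For each fixed $m\ge1$, it follows that $x_{k+m}-x_k-md_k\to0$, and so $m\limsup_k|d_k|\le2\sup_j|x_j|$. Letting $m\to+\infty$ gives $d_k\to0$. Hence $z_k-x_k\to0$ and $z_k-x_{k+1}\to0$, and $|z_k-x|^2=E_k-|z_k-x_k|^2$ converges. This is (2.12). □

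**Remark 2.2.** The constant $1/3$ cannot be increased, as the familiar test with plane rotations shows (compare [7, Section 3.2]). Take $\mathcal H=\mathbb C$, viewed as a real space, with $\lambda_k=1$, $\varepsilon_k=0$ and $\alpha_k=\alpha\in\,]1/3,1[$. Choose $\theta\in\,]0,\pi/2[$ with $\cos\theta=(1-\alpha)/(2\alpha)$. The divergent sequence $x_k=e^{ik\theta}$ satisfies (1.4) for $T(x)=cx$, where $c=(1+\alpha)e^{-i\theta}-\alpha e^{-2i\theta}-1$. Since

$$\operatorname{Re}c=(1-\cos\theta)(2\alpha\cos\theta+\alpha-1)=0,$$

the operator $T$ is linear and skew, hence maximal monotone, and $0\in S$.

## 3. Convex Minimization

Let $f:\mathcal H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. Its subdifferential $\partial f$ is maximal monotone [12], and the zeros of $\partial f$ are the minimizers of $f$. Recall that $v\in\partial_\varepsilon f(x)$ means that $f(y)\ge f(x)+\langle v,y-x\rangle-\varepsilon$ for all $y$. We obtain the weak convergence part of [13, Corollary 3.1], with either of the two hypotheses above.

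**Corollary 3.1.** *Suppose that $f$ has a minimizer and that $y_k-x_{k+1}\in\lambda_k\partial_{\varepsilon_k}f(x_{k+1})$ for all $k\ge1$, with $y_k$ given by (1.2). Assume conditions 1–3 of Theorem 2.1, and either (2.7) or $\alpha\le1/3$. Then $\{x_k\}$ converges weakly to a minimizer of $f$, and $f(x_k)\to\min f$.*

*Proof.* Adding the inequalities that define $v\in\partial_\varepsilon f(x)$ and $u\in\partial f(y)$ gives $\partial_\varepsilon f\subset(\partial f)^\varepsilon$. So Theorem 2.1 or Theorem 2.2 applies with $T=\partial f$. Let $\bar x$ be the weak limit. Both proofs give $w_k\to0$ and $\varepsilon_k\to0$, and therefore

$$0\le f(x_{k+1})-f(\bar x)\le\langle w_k,x_{k+1}-\bar x\rangle+\varepsilon_k\to0. \qquad\square$$
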